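# The Noise Floor of Quasi-Monte Carlo Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient descent (SGD) with a constant learning rate $\alpha$ stalls at a noise floor. For smooth, strongly convex Monte Carlo objectives, Buchholz, Wenzel and Mandt bound this floor by $O(\alpha N^{-2})$ when each step uses $N$ fresh randomized quasi-Monte Carlo (RQMC) points. We determine how low the floor can go when the points may depend on each other arbitrarily across iterations.

We measure the gradient noise by the $L^2$ norm of its mixed first derivatives in the sample, and assume that in this norm it is bounded and $\theta$-Hölder in the parameter. For fixed dimensions and $N$ a sufficiently large power of two, the minimax floor over problem-independent sampling schemes has order
$$\alpha^2N^{-3}+(\alpha N^{-3})^{2/(2-\theta)}.$$
Fresh batches are optimal for $\theta=0$, and one continued RQMC sequence is optimal for $\theta=1$. In between, with two or more parameters, neither is optimal as $\alpha\to0$. The optimum is attained by switching at random between several sequences. We also find the sharp order for an unrestricted number of parameters, where the lower bound holds even for points chosen with full knowledge of the problem.

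## 1. Introduction

Objectives in variational inference and other parts of machine learning are often integrals whose gradients have to be estimated by sampling. With a constant learning rate, the resulting noise keeps SGD at some distance from the optimum. We call the limiting optimality gap the *noise floor*.

Buchholz et al. (2018) lower this floor from $O(\alpha N^{-1})$ to $O(\alpha N^{-2})$ by drawing each batch from an RQMC sequence. Their analysis randomizes the points anew at every step, so errors cancel only within a batch. Yet SGD effectively averages its last $1/\alpha$ batches. One could therefore hope for a further gain from cancellation *between* batches, for instance by continuing a single sequence. Liu and Owen (2021) raise this option and leave it unanalyzed.

We show that such cancellation has a price. If later samples undo earlier errors, then the current iterate predicts the next sample. The gradient estimator is evaluated at this iterate, so it acquires a bias, even when every sample is uniformly distributed. The size of the bias depends on how quickly the noise changes with the parameter, which we measure by a Hölder exponent $\theta\in[0,1]$.

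Our contributions concern smooth, strongly convex objectives, noise of mixed smoothness $r>1/2$, and batch sizes that are powers of two. We state them here for $r=1$, the smoothness used by Buchholz et al.

- We prove a lower bound of order $\alpha^2N^{-3}+(\alpha N^{-3})^{2/(2-\theta)}$ for every problem-independent sampling scheme. The case $\theta=0$ assumes no continuity in the parameter, as in Buchholz et al. Their bound can thus be improved by exactly one factor of $N$, and not at all in $\alpha$.
- We match this bound for any fixed number of parameters, with $N$ above a constant if $\theta=1$. The method keeps several scrambled sequences and advances a random one at each step.
- We obtain matching bounds for an unrestricted number of parameters. Here a single problem is hard for every sequence of points.
- We show that continuing one scrambled sequence can be harmful. For $\theta<1/2$, at least two parameters, fixed $N$ and small $\alpha$, its worst-case floor exceeds that of plain Monte Carlo.

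Section 2 discusses earlier work. Section 3 presents the algorithm and the theorems, Section 4 constructs the hard examples, and Section 5 concludes. The proofs are in the appendix.

## 2. Related Work

**RQMC gradients.** Liu and Owen (2021) extend the analysis of Buchholz et al. to quasi-Newton methods and obtain a floor of $O(\alpha N^{-3+\epsilon})$ for smooth integrands. Both papers use independent batches and prove upper bounds. They rely on the variance of scrambled nets and sequences (Owen, 1995, 1997; Gerber, 2015).

We use the higher-order scrambling of Dick (2011). The optimal randomized and deterministic integration rates for mixed smoothness are known; see Ullrich (2017) and Goda et al. (2018). We need both rates for one sequence, together with higher moments, and prove this version in Appendix A. Our test functions follow the empty-box arguments of Bakhvalov (1959) and Roth (1954).

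**Dependent samples in stochastic optimization.** Low-discrepancy sequences have been used to drive stochastic approximation by Lapeyre et al. (1990), Laruelle and Pagès (2012) and Lu et al. (2022a). Lauand and Meyn (2022) combine deterministic inputs with iterate averaging. These works show that dependence across iterations can beat the Monte Carlo rate under suitable regularity.

The closest lower bounds concern the ordering of finite sums with Lipschitz gradients (Rajput et al., 2022; Cha et al., 2023). Lu et al. (2022b) choose such orderings from the observed gradients. To our knowledge, earlier work contains neither the exponent $2/(2-\theta)$ nor matching bounds in $\alpha$ and $N$ over all choices of sample points.

Three further ideas have precedents. The conflict between balance and predictability is classical in the design of experiments (Blackwell and Hodges, 1957; Efron, 1971). Smith et al. (2021) show that shuffled SGD drifts toward regions of small gradient noise, and our lower bound forces a drift of this kind on every well-balanced scheme. Our upper bound subtracts the accumulated noise at the optimum, as in Mishchenko et al. (2020).

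## 3. Quasi-Monte Carlo Across Iterations

Section 3.1 fixes the setting, Section 3.2 describes the sampler, and Section 3.3 states the results.

### 3.1 Background: Monte Carlo Objectives

Let $F:\mathbb R^p\to\mathbb R$ be $1$-strongly convex with $L$-Lipschitz gradient and minimizer $\lambda^\star$. We can evaluate a measurable unbiased estimator
$$g(\lambda,u)=\nabla F(\lambda)+\eta(\lambda,u),\qquad \int_{[0,1]^d}\eta(\lambda,u)\,du=0 .$$
From a fixed starting point $\lambda_1$, SGD iterates
$$\lambda_{t+1}=\lambda_t-\frac\alpha N\sum_{i=1}^N g(\lambda_t,u_{t,i}).\tag{1}$$
Throughout, $0<\alpha\le1/L$ and $N=2^m$.

**Regularity of the noise.** Fix $r>1/2$. Let $H$ be the $d$-fold Hilbert tensor product of the Sobolev space $H^r(0,1)$. Its elements are continuous. For $r=1$ its norm is
$$\|f\|_H^2=\sum_{A\subseteq\{1,\dots,d\}}\|\partial_Af\|_{L^2}^2.$$
For vector-valued functions we add the squared norms of the coordinates.

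For $\theta\in[0,1]$, let $\mathcal P_\theta(p)$ be the class of problems above that satisfy
$$\|\eta(\lambda,\cdot)\|_H\le1,\qquad \|\eta(\lambda,\cdot)-\eta(\lambda',\cdot)\|_H\le2|\lambda-\lambda'|^\theta\tag{2}$$
for all $\lambda\ne\lambda'$. For $\theta=0$ the second condition follows from the first. The case $r=1$, $\theta=0$ is the setting of Theorem 2 of Buchholz et al., with their smoothness assumption made quantitative.

**Streams.** A *stream* is any random array $(u_{t,i})$ whose law does not depend on the problem. It may depend on $\alpha$, $N$ and the class. Its points need not be independent or uniform. Its floor is
$$\mathcal E_\theta(p)=\sup_{\mathcal P_\theta(p)}\ \limsup_{t\to\infty}\ \mathbb E\,[F(\lambda_t)-F(\lambda^\star)].$$

We write
$$v=N^{-1-2r},\qquad M=N(m+1)^{d-1}.$$
Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $d,r,\theta,L$.

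### 3.2 Sampling from Several Sequences

Put $a=\lfloor r\rfloor+1$ and $\kappa=2a^2$. Take a Sobol' sequence in dimension $\kappa d$ and apply Owen's nested uniform scrambling. Then interlace the binary digits of each group of $\kappa$ coordinates. This is the construction of Dick (2011), and we call the resulting random sequence in $[0,1]^d$ a *lane*.

> **Algorithm 1: SGD with $n$ lanes**
>
> **Input:** estimator $g$, starting point $\lambda_1$, learning rate $\alpha$, batch size $N$, number of lanes $n$.
>
> 1. Initialize $n$ independent lanes.
> 2. For $t=1,2,\dots$:
>    - Draw $J_t$ uniformly from $\{1,\dots,n\}$, independently of everything else.
>    - Take the next $N$ unused points of lane $J_t$.
>    - Update $\lambda_t$ by (1).

The choice $n=1$ continues a single sequence. We write $n=\infty$ for starting a new lane at every step, which gives fresh batches.

The accumulated error of one lane has bounded variance, so $n$ lanes accumulate variance of order $n$. On the other hand, the conditional mean of the next error is an average over $n$ independent lanes, and has size of order $n^{-1/2}$. The number of lanes balances these two effects.

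### 3.3 Theoretical Properties

For $\mu\ge1$ define
$$s_\mu=(\alpha v\sqrt\mu)^{1/(2-\theta)},\qquad \Phi_\mu=\alpha^2v+\min\{\alpha v,\ s_\mu^2\}.$$
In particular, $\Phi_1=\alpha^2v+(\alpha v)^{2/(2-\theta)}$.

**Lower bounds.** The first bound already holds for one parameter.

**Theorem 1.** *For every $p\ge1$, every stream satisfies $\mathcal E_\theta(p)\ge c\,\Phi_1$.*

With more parameters, the iterate can record the errors of many integrands at once. This gives a bound that holds path by path.

**Theorem 2.** *For every $\alpha$ and $N$ there is a problem in $\mathcal P_\theta(p)$, with $p\le CM$, such that every array of points gives*
$$\liminf_{T\to\infty}\frac1T\sum_{t=1}^T[F(\lambda_t)-F(\lambda^\star)]\ge c\,\Phi_M .$$

Theorem 2 covers points chosen from the observed gradients, and points chosen with complete knowledge of $g$.

**Matching upper bounds.** Algorithm 1 attains both bounds. Given $\mu$, choose
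$$n=\begin{cases}1,&\theta=1,\\ \infty,&\theta<1\text{ and }s_\mu^2\ge\alpha v,\\ \lceil s_\mu^2/(\alpha^2v)\rceil,&\text{otherwise.}\end{cases}\tag{3}$$

**Theorem 3.** *Let $\mu\in\{1,M\}$. If $\theta=1$, assume $N\ge N_0$ for a suitable constant $N_0(d,r)$. On every problem in $\mathcal P_\theta(p)$, Algorithm 1 with the choice (3) satisfies*
$$\mathbb E[F(\lambda_t)-F(\lambda^\star)]\le L\,(1-\alpha/2)^{t-1}|\lambda_1-\lambda^\star|^2+C\,\Phi_\mu .$$
*For $\mu=1$ the constant $C$ may also depend on $p$. For $\mu=M$ it does not.*

Under these conditions the minimax floor has order $\Phi_1$ for each fixed $p$, and order $\Phi_M$ when $p$ is unrestricted. In the second case, knowing the problem improves the worst-case floor by at most a constant factor.

**The two standard schemes.** The next result shows why an intermediate number of lanes is needed.

**Theorem 4.**

*(a) A stream with independent batches and uniformly distributed points satisfies $\mathcal E_\theta(p)\ge c\,\alpha v$.*

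*(b) Fix $N$ and a stream such that, for every $f\in C^\infty([0,1]^d)$ with integral zero,*
$$\sup_T\ \mathbb E\Big(\sum_{t\le T}\sum_{i\le N}f(u_{t,i})\Big)^2<\infty.\tag{4}$$
*Then $\mathcal E_\theta(p)\ge c'\alpha^{2\theta}$ for all $p\ge2$ and all sufficiently small $\alpha$. The constant $c'>0$ may depend on $N$ and on the stream.*

Gerber (2015, Proposition 1) shows that the average of a smooth function over the first $K$ points of a scrambled Sobol' sequence has variance $O(K^{-2})$. Hence (4) holds when such a sequence is continued across iterations.

For fixed $N\ge N_0$, fixed $p\ge2$ and $\alpha\to0$, we obtain the following comparison.

| Sampling scheme | Order of the worst-case floor |
|---|---|
| Plain Monte Carlo or fresh RQMC batches | $\alpha$ |
| One continued scrambled sequence | at least $\alpha^{2\theta}$ |
| Algorithm 1, which is optimal | $\alpha^{2/(2-\theta)}$ |

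At $\theta=1/2$, both standard schemes have a floor of order at least $\alpha$, while about $\alpha^{-2/3}$ lanes reach $\alpha^{4/3}$. At $\theta=0$, the worst-case floor of a continued sequence does not tend to zero with the learning rate.

**Other remarks.** Theorem 1 of Buchholz et al. bounds the time-averaged squared gradient norm without convexity. For $\theta=0$, the optimal order there is also $\alpha v$. Their proof gives the upper bound once Lemma 1(a) below is inserted. Our proof of Theorem 1 bounds time averages, so it gives the lower bound.

Interlacing can be omitted at a logarithmic cost. For $r=1$ and $\mu=1$, Theorem 3 holds for ordinary scrambled Sobol' lanes with $v$ replaced by $N^{-3}(m+1)^{d-1}$; see the end of Appendix A.

## 4. Examples

All our examples use $F(\lambda)=|\lambda|^2/2$. This is the KL divergence from $\mathcal N(\lambda,I)$ to a standard Gaussian, the objective in the last experiment of Buchholz et al. The noise is designed for the lower bounds and depends on $\alpha$ and $N$. An example extends to larger $p$ by adding noiseless coordinates.

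**Setup.** Consider the open dyadic boxes of volume $1/(2N)$ in $[0,1]^d$. Their number is
$$M'=2N\binom{m+d}{d-1},$$
which has the same order as $M$. Each shape contributes $2N$ disjoint boxes, so every batch leaves at least half of all boxes empty.

Appendix B.1 constructs smooth functions $\psi_1,\dots,\psi_{M'}$ with integral zero, and a number $\tau=c\sqrt v\le1$, such that
$$\Big\|\sum_i z_i\psi_i\Big\|_H\le\frac{|z|}2\quad\text{for all }z,\qquad \psi_i=-2\tau\quad\text{outside box }i.\tag{5}$$

For $0<s\le1$, let $\pi$ be the projection onto the centered Euclidean ball of radius $s$. It satisfies
$$s^{\theta-1}|\pi(x)-\pi(x')|\le s^{\theta-1}\min\{|x-x'|,2s\}\le2|x-x'|^\theta.\tag{6}$$

### 4.1 One Parameter

For an index $i$ and a choice of sign, put
$$\eta(\lambda,u)=\frac{\psi_i(u)}{b(\lambda)},\qquad b(\lambda)=1\pm\tfrac12s^{\theta-1}\pi(\lambda).\tag{7}$$
Since $1/2\le b\le3/2$, conditions (2) follow from (5) and (6). In one dimension, this $g$ is the derivative of a sample loss.

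The noise level varies across the interval $[-s,s]$. We will show that a stream which confines the iterates to this interval produces a bias of order $\alpha vs^{\theta-1}$. This bias is comparable to $s$ when $s$ has order $s_1$.

### 4.2 Several Parameters

Let $\psi$ be a vector of $k$ distinct functions from (5). For $\lambda=(x,y)\in\mathbb R^k\times\mathbb R$, put
$$\eta(\lambda,u)=\Big(\frac{\psi(u)}{\sqrt k},\ \ s^{\theta-1}\,\pi(x)\cdot\psi(u)\Big).\tag{8}$$
Again (2) follows from (5) and (6). This estimator is unbiased, although it is not the gradient of a sample loss.

The vector $x$ records the recent integration errors. Keeping $x$ small forces the next error to be correlated with $x$, and the last coordinate turns this correlation into a bias in $y$. We take $k=M'$ for Theorem 2 and $k=1$ for Theorem 4(b).

## 5. Conclusion

We determined the order of the lowest noise floor that the choice of sample points can give constant-step SGD on the classes (2). Without continuity of the noise in the parameter, the fresh randomization used by Buchholz et al. is optimal. With Hölder continuity, dependence across iterations lowers the floor, and switching at random between RQMC sequences attains the optimum.

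Our bounds concern the iterates of plain SGD. They do not cover momentum or iterate averaging, and we have not tracked the dependence on $d$ or $L$. Like the theorems of Buchholz et al., the upper bounds exclude the unbounded integrands that the Gaussian inverse distribution function can produce. It also remains open whether the factor $\sqrt M$ in $s_M$ is needed when $g$ is the gradient of a sample loss.

## A. Additional Results on Scrambled Sequences

Split a lane into consecutive blocks of $N$ points. Let $\xi_k(f)$ be the average of $f$ over block $k\ge0$, minus $\int f$. Every point is uniform, so $\mathbb E\,\xi_k(f)=0$. We write $\|\cdot\|_*$ for the dual norm of $H$ and $\|\cdot\|_q$ for the $L^q$ norm of a random variable.

**Lemma 1.** *For all $k$, $K$, $q\ge2$ and $f\in H$:*

*(a) $\|\xi_k(f)\|_q\le C_q\sqrt v\,\|f\|_H$.*

*(b) $\|\xi_k\|_*\le C\sqrt{Mv}$ for every realization.*

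*(c) $\|\sum_{k<K}\xi_k(f)\|_2\le C\sqrt v\,\|f\|_H$.*

*The constants depend only on $d$ and $r$, and in (a) also on $q$.*

By Minkowski's inequality, (a) and (c) extend to vector-valued $f$ with the same constants.

We use two classical inequalities for $q\ge2$. A Hilbert-valued martingale with increments $Y_j$, counting its initial value as an increment, satisfies
$$\Big\|\sum_jY_j\Big\|_q^2\le(q-1)^2\sum_j\|Y_j\|_q^2\tag{9}$$
by Burkholder (1988) and Minkowski's inequality. A polynomial $P$ of degree at most $S$ in independent uniform signs satisfies $\|P\|_q\le(q-1)^{S/2}\|P\|_2$ (Bonami, 1970).

### A.1 Haar Decomposition After Interlacing

Undo the interlacing by dealing the digits of each coordinate cyclically into $\kappa$ *strands*. There are $S=\kappa d$ strands in total. We regard $f$ as a continuous function of these digit strings.

A box of *shape* $\mathbf l\in\mathbb N_0^S$ prescribes the first $l_\nu$ digits of each strand $\nu$. Put $|\mathbf l|=\sum_\nu l_\nu$. Let $E_{\nu,j}$ average over the digits of strand $\nu$ beyond position $j$, and let $E_{\nu,-1}=0$. The Haar components
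$$f_{\mathbf l}=\prod_\nu(E_{\nu,l_\nu}-E_{\nu,l_\nu-1})f$$
are orthogonal in $L^2$. Their sums over $\mathbf l\in\{0,\dots,K\}^S$ converge uniformly to $f$.

**Lemma 2.** *There are integers $\operatorname{lev}(\mathbf l)\ge0$ such that, for all $h\ge0$ and $f\in H$,*
$$|\mathbf l|\le\operatorname{lev}(\mathbf l)+C,\qquad \sum_{\operatorname{lev}(\mathbf l)\le h}2^{|\mathbf l|}\le C2^h(h+1)^{d-1},$$
$$\sum_{\mathbf l}4^{r\operatorname{lev}(\mathbf l)}\|f_{\mathbf l}\|_{L^2}^2\le C\|f\|_H^2 .$$

*Proof.* First let $d=1$. For $0\le j\le h$ put $\Delta_j=(a+1)(h-j)$. Let $\mathcal L_h$ contain the shapes for which there is a $j\le h$ with both of these properties:

- At most $a-1$ entries exceed $\lceil j/\kappa\rceil$.
- No entry exceeds $\lceil j/\kappa\rceil+\lceil\Delta_j/\kappa\rceil$.

The sets $\mathcal L_h$ are closed under decreasing entries, increase with $h$, and exhaust all shapes. Define $\operatorname{lev}(\mathbf l)=\min\{h:\mathbf l\in\mathcal L_h\}$.

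Since $\kappa=2a^2$, a shape with these properties has
$$|\mathbf l|\le h-(h-j)/2+\kappa+a.$$
For each $j$ there are at most $2^\kappa$ maximal shapes. Summing geometric series gives $\sum_{\mathcal L_h}2^{|\mathbf l|}\le C2^h$. This proves the first two claims for $d=1$.

For the third claim, we first approximate $f\in H^a(0,1)$. Let $\Pi_j$ be the $L^2$ projection onto piecewise polynomials of degree less than $a$ on dyadic intervals of length $2^{-j}$. The standard approximation estimate gives
$$\|f-\Pi_jf\|_{L^2}\le C2^{-aj}\|f\|_{H^a}.$$
The same bound holds for $P_j=\Pi_jf-\Pi_{j-1}f$, where $\Pi_{-1}=0$.

Let $\bar P_j$ be the average of $P_j$ on dyadic intervals of length $2^{-j-\Delta_j}$. Poincaré's inequality and the equivalence of norms on polynomials give
$$\|P_j-\bar P_j\|_{L^2}\le C2^{-\Delta_j}\|P_j\|_{L^2}.$$
Once the first $j$ digits are fixed, $\bar P_j$ is a polynomial of degree less than $a$ in the next $\Delta_j$ digits. Each monomial involves at most $a-1$ of these digits. Hence all Haar components of $\bar P_j$ have shapes in $\mathcal L_h$.

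Comparing $f$ with $\sum_{j\le h}\bar P_j$ now yields
$$\begin{aligned}T_h(f):=\Big(\sum_{\mathbf l\notin\mathcal L_h}\|f_{\mathbf l}\|_{L^2}^2\Big)^{1/2}&\le C\Big(2^{-ah}+\sum_{j\le h}2^{-aj-\Delta_j}\Big)\|f\|_{H^a}\\&\le C2^{-ah}\|f\|_{H^a}.\end{aligned}$$

Also $T_h(f)\le\|f\|_{L^2}$. Thus $T_h(f)\le C\mathcal K(2^{-ah},f)$ for all $f\in L^2$, where
$$\mathcal K(\delta,f)=\inf_{\tilde f}\big(\|f-\tilde f\|_{L^2}+\delta\|\tilde f\|_{H^a}\big).$$
The interpolation identity $H^r=(L^2,H^a)_{r/a,2}$ (DeVore and Lorentz, 1993, Chapter 6) gives
$$\sum_h4^{rh}\mathcal K(2^{-ah},f)^2\le C\|f\|_{H^r}^2.$$
This proves the third claim for $d=1$.

For general $d$, add the levels of the $d$ coordinates. The first claim is immediate. The second follows by summing over $h_1+\dots+h_d=h$. The third holds because a tensor product of bounded Hilbert-space operators is bounded. ∎

### A.2 Proof of Lemma 1

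Let $Q$ denote the average over one block. The Sobol' sequence has a quality parameter $t_0=t_0(S)$ with the following property, which scrambling preserves (Sobol', 1967; Owen, 1995). A box with $|\mathbf l|\le m-t_0$ contains exactly its proportional share of the block, and any other box contains at most $2^{t_0}$ points.

In particular, $Qf_{\mathbf l}=0$ for $0<|\mathbf l|\le m-t_0$. Sums over $\mathbf l$ below run over the remaining nonzero shapes.

**(a)** Scrambling uses independent signs $\epsilon_{\nu,w}$, indexed by a strand $\nu$ and a finite binary word $w$. The sign $\epsilon_{\nu,w}$ decides whether the digit following the unscrambled prefix $w$ is flipped.

The component $f_{\mathbf l}$ is the product of two factors. One is a function $\gamma$ of the prefixes of lengths $(l_\nu-1)_+$. The other is the product of the signs of the digits in positions $l_\nu\ge1$. Therefore
$$Qf_{\mathbf l}=\sum_{\mathbf w}\beta_{\mathbf w}\,\gamma(\operatorname{scr}\mathbf w)\prod_{\nu:\,l_\nu\ge1}\epsilon_{\nu,w_\nu}.\tag{10}$$
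Here $\mathbf w$ runs over tuples of unscrambled prefixes. The coefficient $\beta_{\mathbf w}$ is a deterministic signed count of points divided by $N$, so $|\beta_{\mathbf w}|\le2^{t_0+S}/N$. The map $\operatorname{scr}$ is a bijection of prefix tuples, determined by the signs of shorter words.

Condition on the signs of those shorter words. The sum of squared coefficients in (10) is at most
$$CN^{-2}\sum_{\mathbf w}\gamma(\mathbf w)^2\le CN^{-2}2^{|\mathbf l|}\|f_{\mathbf l}\|_{L^2}^2.$$
By Bonami's inequality, the same bound holds for $\|Qf_{\mathbf l}\|_q^2$ with a constant $C_q$.

Formula (10) also shows that $Qf_{\mathbf l}$ is a martingale increment in each index $l_\nu$, given the signs of all other strands. Apply (9) once per strand to the sum over $\{0,\dots,K\}^S$, and let $K\to\infty$. This gives
$$\|\xi_k(f)\|_q^2\le C_qN^{-2}\sum_{\mathbf l}2^{|\mathbf l|}\|f_{\mathbf l}\|_{L^2}^2.\tag{11}$$
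Since $|\mathbf l|>m-t_0$ and $r>1/2$, we have $2^{|\mathbf l|}\le CN^{1-2r}4^{r\operatorname{lev}(\mathbf l)}$. Lemma 2 now gives (a).

**(b)** Spread the empirical measure of the block uniformly within each box of shape $\mathbf l$. The resulting density has integral one and is bounded by $2^{|\mathbf l|+t_0}/N$. Hence
$$|Qf_{\mathbf l}|\le C(2^{|\mathbf l|}/N)^{1/2}\|f_{\mathbf l}\|_{L^2}.\tag{12}$$
Cauchy–Schwarz and Lemma 2 yield
$$\|\xi_k\|_*^2\le\frac CN\sum_{h\ge(m-C)_+}2^{(1-2r)h}(h+1)^{d-1}\le CN^{-2r}(m+1)^{d-1}=CMv .$$

**(c)** The first $KN$ points split into aligned blocks of distinct sizes $2^jN$. Applying (a) to each block gives the bound
$$C\|f\|_H\sum_{j\ge0}2^j(2^jN)^{-r-1/2}\le C\sqrt v\,\|f\|_H.\qquad∎$$

**Without interlacing.** For $r=1$ and $\kappa=1$, Poincaré's inequality in each coordinate gives $\|f_{\mathbf l}\|_{L^2}\le C2^{-|\mathbf l|}\|f\|_H$. Then (11) gives (a), and hence (c), with $v=N^{-3}(m+1)^{d-1}$. Inequality (12) shows that $\|\xi_k\|_*\to0$ uniformly as $N\to\infty$. These are the only estimates used in the proof of Theorem 3 for $\mu=1$.

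## B. Proofs

### B.1 Preliminaries for the Lower Bounds

**Construction of (5).** Fix $\varphi\in C_c^\infty(0,1)$ with integral one, and put
$$\varphi_{j,k}(x)=2^{-j(r-1/2)}\varphi(2^jx-k),\qquad 0\le k<2^j.$$
Let $f_j=\sum_kz_{j,k}\varphi_{j,k}$. The supports at level $j$ are disjoint. Interpolating between integer orders therefore gives
$$\|f_j\|_{L^2}\le C2^{-jr}|z_j|,\qquad \|f_j\|_{H^{2r}(\mathbb R)}\le C2^{jr}|z_j|.$$
For $j\le j'$ it follows that
$$|(f_j,f_{j'})_{H^r(\mathbb R)}|\le\|f_j\|_{H^{2r}(\mathbb R)}\|f_{j'}\|_{L^2}\le C2^{-r(j'-j)}|z_j||z_{j'}|.$$
Thus $\|\sum_jf_j\|_{H^r}\le C|z|$, and this inequality passes to tensor products.

The tensor product belonging to a box of volume $1/(2N)$ has integral $(2N)^{-r-1/2}$. Subtracting the integral is a bounded operation on $H$. Doing so, and multiplying by a small constant, gives (5).

**Time averages.** In our examples the noise is bounded and $\alpha\le1$, so the iterates are uniformly bounded. Write
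$$\langle Y\rangle=\lim\frac1T\sum_{t\le T}\mathbb EY_t,$$
where $T\to\infty$ along a subsequence on which the finitely many averages under consideration converge. The floor is at least $\langle|\lambda|^2\rangle/2$.

Every batch leaves at least half of the boxes empty. So for any stream there are an index $i$ and a subsequence such that
$$\big\langle\mathbf 1\{\text{batch }t\text{ misses box }i\}\big\rangle\ge\tfrac12.\tag{13}$$

**Lemma 3.** *Let $x_t$ be uniformly bounded random vectors with $x_{t+1}=(1-\alpha)x_t-\alpha\chi_t$. Suppose that $\langle\mathbf 1\{|\chi_t|\ge\tau\}\rangle\ge1/2$, and put $X=\langle|x_t|^2\rangle$. Then $X\ge\alpha^2\tau^2/8$. If also $X\le\min\{s,\tau\}^2/24$, then*
$$\big\langle\pi(x_t)\cdot(x_t-x_{t+1})\big\rangle\ge\alpha^2\tau^2/32.\tag{14}$$

*Proof.* The first claim follows by squaring and averaging $\alpha|\chi_t|\le|x_t|+|x_{t+1}|$.

For the second, let $\Psi(x)=|x|^2/2$ for $|x|\le s$, and $\Psi(x)=s|x|-s^2/2$ otherwise. This function is convex with gradient $\pi$, so
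$$D_t=\Psi(x_{t+1})-\Psi(x_t)+\pi(x_t)\cdot(x_t-x_{t+1})\ge0.$$
The $\Psi$ terms telescope. Hence the left side of (14) equals $\langle D\rangle$.

By Markov's inequality, the events $|x_t|>s$, $|x_{t+1}|>s$ and $|x_t|>\tau/2$ have total average probability at most $2X/s^2+4X/\tau^2\le1/4$. So with average probability at least $1/4$, none of them occurs and $|\chi_t|\ge\tau$. In that case
$$D_t=\tfrac12|x_{t+1}-x_t|^2=\tfrac12\alpha^2|x_t+\chi_t|^2\ge\alpha^2\tau^2/8.\qquad∎$$

### B.2 Proof of Theorem 1

Choose $i$ as in (13), and let $\phi_t$ be the average of $\psi_i$ over batch $t$. Use example (7) with
$$s=(\alpha\tau^2)^{1/(2-\theta)}\le\tau.$$
Choose the sign in (7) so that $\pm\langle\phi\rangle\le0$. This is possible because the stream does not depend on the problem.

Lemma 3 applies with $x_t=\lambda_t$ and $\chi_t=\phi_t/b(\lambda_t)$, since $|\chi_t|\ge4\tau/3$ whenever box $i$ is empty. Thus $X=\langle\lambda^2\rangle\ge\alpha^2\tau^2/8$.

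Multiplying the update by $b(\lambda_t)$ gives
$$b(\lambda_t)(\lambda_t-\lambda_{t+1})=\alpha\,b(\lambda_t)\lambda_t+\alpha\phi_t .$$
On averaging, the constant part of $b$ on the left telescopes. After multiplying by the chosen sign, we obtain
$$\tfrac12s^{\theta-1}\big\langle\pi(\lambda_t)(\lambda_t-\lambda_{t+1})\big\rangle=\pm\alpha\langle b(\lambda)\lambda\rangle\pm\alpha\langle\phi\rangle\le\tfrac32\alpha\sqrt X .$$

Either $X>s^2/24$, or (14) applies and gives
$$\sqrt X\ge s^{\theta-1}\alpha\tau^2/96=s/96.$$
In both cases $X\ge c(\alpha^2\tau^2+s^2)$. Since $\tau^2$ has order $v$, this proves the theorem. ∎

### B.3 Proof of Theorem 2

Consider example (8), and let $\chi_t$ be the batch average of $\psi/\sqrt k$. The updates are
$$x_{t+1}=(1-\alpha)x_t-\alpha\chi_t,\qquad y_{t+1}=(1-\alpha)y_t-\alpha\sqrt k\,s^{\theta-1}\pi(x_t)\cdot\chi_t .$$
Substitute $\chi_t=(x_t-x_{t+1})/\alpha-x_t$ into the second update and average. Using $\pi(x)\cdot x\le|x|^2$ and writing $X=\langle|x|^2\rangle$, we get
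$$-\langle y\rangle\ge\sqrt k\,s^{\theta-1}\Big(\frac1\alpha\big\langle\pi(x_t)\cdot(x_t-x_{t+1})\big\rangle-X\Big).$$
Whenever $\chi_t$ satisfies the hypothesis of Lemma 3, this yields the implication
$$X\le\min\Big\{\frac{s^2}{24},\frac{\alpha\tau^2}{64}\Big\}\quad\Longrightarrow\quad|\langle y\rangle|\ge\frac{\sqrt k\,s^{\theta-1}\alpha\tau^2}{64}.\tag{15}$$

Now take $k=M'$ and
$$s=\min\big\{(\alpha\tau^2)^{1/2},\ (\alpha\tau^2\sqrt k)^{1/(2-\theta)}\big\}.$$
This problem does not depend on the points. Fix any deterministic array. Each batch leaves at least half of the boxes empty, so $|\chi_t|^2\ge2\tau^2$ for every $t$, and Lemma 3 applies.

By (15), either $X>s^2/64$ or $|\langle y\rangle|\ge s/64$. Together with $X\ge\alpha^2\tau^2/8$, this gives
$$\langle|\lambda|^2\rangle\ge X+\langle y\rangle^2\ge c(\alpha^2\tau^2+s^2).$$
The right side has order $\Phi_M$. We may start from a subsequence that attains the limit inferior in the theorem, so the claim follows. ∎

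### B.4 Proof of Theorem 3

Put $e_t=\lambda_t-\lambda^\star$ and $G(w)=w-\alpha\nabla F(\lambda^\star+w)$. Since $\alpha\le1/L$, the gradient step contracts: $|G(w)|\le(1-\alpha)|w|$. Also $F(\lambda_t)-F(\lambda^\star)\le L|e_t|^2/2$.

For $n=\infty$, independence and Lemma 1(a) give
$$\mathbb E|e_{t+1}|^2\le(1-\alpha)^2\,\mathbb E|e_t|^2+C\alpha^2v.$$
This proves the theorem in that case, because then $\Phi_\mu\ge\alpha v$. It includes $\theta=0$. From now on $n$ is finite and $\theta>0$.

**Step 1: Accumulated error and conditional mean.** Let $\Xi_t$ be the error functional of the batch used at time $t$. Let $\mathcal F_t$ be generated by all points of all lanes and by $J_1,\dots,J_{t-1}$. Then $\lambda_t$ is $\mathcal F_t$-measurable. The conditional mean $\bar\Xi_t=\mathbb E[\Xi_t\mid\mathcal F_t]$ is the average of the error functionals of the next blocks of the $n$ lanes.

Given the whole sequence $(J_j)$, the positions in the lanes are fixed, and the errors of different lanes are independent and centered. Lemma 1 and (9) therefore give
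$$\|\bar\Xi_t(f)\|_q\le C_q\sqrt{v/n}\,\|f\|_H,\qquad \big\|\,\|\bar\Xi_t\|_*\big\|_q\le C_q\sqrt{Mv/n}.\tag{16}$$
The choice (3) ensures $n\le2/\alpha$. So by Lemma 1, the bounds (16) also hold with $\sqrt\alpha\,\Xi_t$ in place of $\bar\Xi_t$.

Define
$$Z_t=\alpha\sum_{j<t}\Xi_j\big(\eta(\lambda^\star,\cdot)\big).$$
Grouping this sum by lanes and applying Lemma 1(c) gives
$$\mathbb E|Z_t|^2\le C\alpha^2nv\le C\Phi_\mu.\tag{17}$$

**Step 2: The parameter-dependent part of the noise.** Write
$$\delta_e=\eta(\lambda^\star+e,\cdot)-\eta(\lambda^\star,\cdot),\qquad \rho_t=\Xi_t(\delta_{e_t}),\qquad \bar\rho_t=\bar\Xi_t(\delta_{e_t}).$$
Then $\bar\rho_t=\mathbb E[\rho_t\mid\mathcal F_t]$. We claim that
$$\mathbb E|\bar\rho_t|^2+\alpha\,\mathbb E|\rho_t|^2\le\tfrac18\mathbb E|e_t|^2+C\Phi_\mu.\tag{18}$$

The iterate depends on the lanes, so we need a bound that is uniform in $e$. Let $Y(e)$ denote either $\bar\Xi_t(\delta_e)$ or $\sqrt\alpha\,\Xi_t(\delta_e)$, and put
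$$R=\sup_e\big(|Y(e)|-|e|/6\big)_+ .$$
Since $|Y(e_t)|^2\le|e_t|^2/18+2R^2$, it suffices to prove $\mathbb ER^2\le C\Phi_\mu$.

If $\theta=1$, Lemma 1(b) gives $|Y(e)|\le C\sqrt{Mv}\,|e|$. As $Mv\to0$, we have $R=0$ for $N\ge N_0(d,r)$.

Now let $0<\theta<1$. Put $s=s_\mu$ and $\varepsilon=\sqrt{\mu v/n}$. The choice (3) gives $s^2\le\Phi_\mu$ and
$$\varepsilon s^\theta\le\alpha v\sqrt\mu\,s^{\theta-1}=s.\tag{19}$$
Fix $q>2/(1-\theta)$. If $\mu=1$, also require $q>p/\theta$. For every $\varrho>0$ we claim that
$$\Big\|\sup_{|e|\le\varrho}|Y(e)|\Big\|_q\le C\varepsilon\varrho^\theta.\tag{20}$$

For $\mu=M$, this follows from (2) and the second bound in (16), with no dependence on $p$.

For $\mu=1$, the first bound in (16) gives $\|Y(e)-Y(e')\|_q\le C\varepsilon|e-e'|^\theta$. The process $Y$ is continuous and $Y(0)=0$. Take $2^{-j}\varrho$-nets of the ball with at most $(3\cdot2^j)^p$ points, starting from $\{0\}$. Link each point to a nearest point of the previous net. The largest increment at level $j$ has $L^q$ norm at most $C2^{jp/q}\varepsilon(2^{-j}\varrho)^\theta$. These bounds are summable, which proves (20).

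Let $B_j=\sup_{|e|\le2^js}|Y(e)|$. By (19) and (20), $\|B_j\|_q\le C2^{j\theta}s$. Splitting the supremum in $R$ into dyadic shells gives
$$R^2\le B_0^2+\sum_{j\ge1}B_j^2\,\mathbf 1\{B_j>2^js/12\}.$$
Consequently,
$$\mathbb ER^2\le Cs^2+\sum_{j\ge1}(2^js/12)^{2-q}\,\mathbb EB_j^q\le Cs^2\sum_{j\ge0}2^{j(2-q(1-\theta))}\le Cs^2.$$
This proves (18).

**Step 3: Contraction.** Set $w_t=e_t+Z_t$, which is $\mathcal F_t$-measurable. The update (1) becomes
$$w_{t+1}=G(w_t)+\alpha\zeta_t-\alpha\rho_t,\qquad \zeta_t=\nabla F(\lambda^\star+w_t)-\nabla F(\lambda_t),$$
where $|\zeta_t|\le L|Z_t|$. Conditioning on $\mathcal F_t$ and using convexity of the square gives
$$\begin{aligned}\mathbb E|w_{t+1}|^2&\le\mathbb E|G(w_t)+\alpha(\zeta_t-\bar\rho_t)|^2+\alpha^2\,\mathbb E|\rho_t|^2\\&\le(1-\alpha)\,\mathbb E|w_t|^2+2\alpha L^2\,\mathbb E|Z_t|^2+2\alpha\big(\mathbb E|\bar\rho_t|^2+\alpha\,\mathbb E|\rho_t|^2\big).\end{aligned}$$

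Insert (17), (18) and $|e_t|^2\le2|w_t|^2+2|Z_t|^2$ to obtain
$$\mathbb E|w_{t+1}|^2\le(1-\alpha/2)\,\mathbb E|w_t|^2+C\alpha\Phi_\mu .$$
Since $w_1=e_1$, iterating this inequality yields
$$\mathbb E|e_t|^2\le2(1-\alpha/2)^{t-1}|e_1|^2+C\Phi_\mu.\qquad∎$$

### B.5 Proof of Theorem 4

Choose $i$ as in (13), and let $\chi_t$ be the batch average of $\psi_i$.

**(a)** Take $\eta(\lambda,u)=\psi_i(u)$. The variable $\chi_t$ is centered and independent of $\lambda_t$. Hence $X=\langle\lambda^2\rangle$ satisfies
$$X=(1-\alpha)^2X+\alpha^2\langle\chi^2\rangle.$$
Since $\langle\chi^2\rangle\ge2\tau^2$, we obtain $X\ge\alpha\tau^2$.

**(b)** By (4), there is a $K\ge1$ with $\|\sum_{t\le T}\chi_t\|_2\le K$ for all $T$. Use example (8) with $k=1$, $\psi=\psi_i$ and $s=10\alpha K$. Its first coordinate is
$$x_t=(1-\alpha)^{t-1}x_1-\alpha\sum_{j<t}(1-\alpha)^{t-1-j}\chi_j .$$
Summation by parts bounds the $L^2$ norm of the sum by $2K$. Therefore $X=\langle x^2\rangle\le4\alpha^2K^2\le s^2/24$.

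For small $\alpha$ we also have $s\le1$ and $X\le\alpha\tau^2/64$. Implication (15) then gives
$$|\langle y\rangle|\ge\frac{(10K)^{\theta-1}\tau^2}{64}\,\alpha^\theta .$$
The floor is at least $\langle y\rangle^2/2$, which proves the claim. ∎
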